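\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{On the weak double-min duality at degenerate critical points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} Consider the function $q_{0}+V\circ q$, where $q_{0}:\R^{n}\to\R$ and $q:\R^{n}\to\R^{m}$ are quadratic and $V$ is convex, together with its canonical dual. For $m\neq n$, the triality theorem of Gao and Wu transfers a nondegenerate local minimum from the function with fewer variables to the restriction of the other one to an affine subspace of dimension $\mu:=\min\{m,n\}$. We study how much of this dimension survives without nondegeneracy. For every $V$ of Legendre type and of class $C^{4}$ with positive definite Hessian, we construct problems in which no subspace of dimension greater than $\lfloor\mu/2\rfloor+1$ will do. For quadratic $V$ this bound is exact for minima with quartic growth, and exact up to one unit for arbitrary minima. For sums of exponentials, log-sum-exp and the logarithmic barrier, the dimension can drop to zero. Among the real-valued $V$ of the above class, nondegeneracy can be omitted if and only if $V$ is quadratic and $\mu=1$. In particular, one assertion of a triality theorem of Chen and Gao is false.

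\section{Introduction}

In their survey of canonical duality theory, Gao, Ruan and Latorre \cite[Sect.~6.3]{GRL} describe the status of the double-min duality as follows:

\medskip

``The certain additional constraints are simply the dimensions of the primal problem and its canonical dual should be the same in order to have strong double-min duality. Otherwise, this double-min duality holds weakly in subspaces with elegant symmetrical forms.''

\medskip

The second sentence refers to a theorem of Gao and Wu \cite[Th.~3]{GW17}. Let the primal function $f=q_{0}+V\circ q$ have $n$ variables, let the dual function $D$ have $m$ variables, and let $(\overline{x},\overline{\sigma})$ be a critical pair with $\overline{\sigma}$ in the negative definite region $S^{-}$. If $m<n$ and $\overline{\sigma}$ is a local minimizer of $D$, then $\overline{x}$ is a local minimizer of $f$ on some affine subspace of dimension $m$. If $m>n$, the same holds with the roles of $f$ and $D$ exchanged, on a subspace of dimension $n$.

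Gao and Wu assume that $\det\nabla^{2}f(\overline{x})\neq0$. Chen and Gao \cite[Th.~4]{CG} state the result without this assumption for a particular family of functions $V$. Z\u{a}linescu \cite{Z} pointed out gaps in their proof and gave a rigorous second order analysis of the case $\overline{\sigma}\in S^{-}$. He also noted that, for $m\neq n$, his conclusions are less precise than those of \cite{GW17}: they say nothing about subspaces.

Our aim is to find out how far the results of \cite{Z} can be improved in this direction. Throughout, $m\neq n$, $\mu:=\min\{m,n\}$, and $V$ is of Legendre type and of class $C^{4}$ with positive definite Hessian. We attach to $V$ an integer $r(V)\geq0$, which is zero for quadratic functions, and set $s:=\mu-r(V)$. The main result (Theorem \ref{t-main}) provides, for each such $V$ and each $n\neq m$, a problem in which the dimension of the subspace is at most $\lfloor s/2\rfloor+1$ if $s\geq1$, and is zero if $s\leq0$.

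The minima in these problems have quartic growth. Under this growth condition the bound is exact for quadratic $V$, as well as for the particular functions $V$ used in \cite{CG}, \cite{GW17} and \cite{MG}. Without it, the bound for these functions is still exact when $s$ is odd or $s\leq0$, and can be lowered by at most one in the other cases (Corollary \ref{c-exact}). Finally, for real-valued $V$, the statement of Gao and Wu remains true without nondegeneracy precisely when $V$ is quadratic and $\mu=1$ (Corollary \ref{c-class}).

\section{Preliminaries}

We use the notation of \cite{Z}. The primal function is $f:=q_{0}+V\circ q$, where $q:=(q_{1},...,q_{m})^{T}$ and
\[
q_{i}(x):=\tfrac12\ip{x}{A_{i}x}-\ip{b_{i}}{x}+c_{i}\quad(x\in\R^{n},\ i\in\overline{0,m}),
\]
the matrices $A_{i}$ being symmetric. We call $(q_{0},q)$ the \emph{data}. The function $V$ belongs to the class $\Gamma_{sc}^{4}(\R^{m})$ of proper lower semicontinuous convex functions of Legendre type which, on $\operatorname{int}(\operatorname{dom}V)$, are of class $C^{4}$ and satisfy $\nabla^{2}V\succ0$. Since $\nabla V^{\ast}=(\nabla V)^{-1}$, the conjugate $V^{\ast}$ is in the same class. Set
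\begin{gather*}
\Xi(x,\sigma):=q_{0}(x)+\ip{q(x)}{\sigma}-V^{\ast}(\sigma),\\
A(\sigma):=A_{0}+\sum\nolimits_{i=1}^{m}\sigma_{i}A_{i},\qquad b(\sigma):=b_{0}+\sum\nolimits_{i=1}^{m}\sigma_{i}b_{i},\\
X_{0}:=q^{-1}(\operatorname{int}(\operatorname{dom}V)),\qquad S^{-}:=\{\sigma\in\operatorname{dom}V^{\ast}\mid A(\sigma)\prec0\}.
\end{gather*}
For $x\in X_{0}$ and $\sigma\in S^{-}$ put $\sigma(x):=\nabla V(q(x))$ and $x(\sigma):=A(\sigma)^{-1}b(\sigma)$. Then (see \cite[Eqs.~(11), (18)]{Z})
\begin{equation}
f(x)=\Xi(x,\sigma(x))=\max_{\sigma'}\Xi(x,\sigma'),\qquad D(\sigma):=\Xi(x(\sigma),\sigma)=\max_{x'}\Xi(x',\sigma).\label{r-max}
\end{equation}
A pair $(\overline{x},\overline{\sigma})\in X_{0}\times S^{-}$ is a critical point of $\Xi$ when $\overline{\sigma}=\sigma(\overline{x})$ and $\overline{x}=x(\overline{\sigma})$. In this case $f$, $D$, $\Xi$ are of class $C^{4}$ near the respective points, where their gradients vanish and their values agree.

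Let $\nu:=\max\{m,n\}$. In order to treat both inequalities between $m$ and $n$ at once, we set
\[
(g,\xi;G,\eta):=(D,\sigma;f,x)\ \text{ if }m<n,\qquad(g,\xi;G,\eta):=(f,x;D,\sigma)\ \text{ if }m>n.
\]
So $g$ is a function of $\xi\in\R^{\mu}$ and $G$ is a function of $\eta\in\R^{\nu}$. With this notation we list the arguments of $\Xi$ in the order $(\xi,\eta)$, and denote the maximizers in (\ref{r-max}) by $\eta(\xi)$ and $\xi(\eta)$.

A critical point of $\Xi$ in $X_{0}\times S^{-}$ is called a \emph{min-pair} if $\overline{\xi}$ is a local minimizer of $g$. It has \emph{quartic growth} if $g(\xi)\geq g(\overline{\xi})+c\|\xi-\overline{\xi}\|^{4}$ near $\overline{\xi}$ for some $c>0$. A linear subspace $M\subset\R^{\nu}$ is \emph{minimizing} if $\overline{\eta}$ is a local minimizer, not necessarily strict, of $G$ on $\overline{\eta}+M$. We denote by $d$ the greatest dimension of a minimizing subspace. The quantities to be studied are
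\begin{align*}
\delta(V,n)&:=\text{the least value of $d$ over all data and all min-pairs},\\
\delta_{4}(V,n)&:=\text{the least value of $d$ over all data and all min-pairs with quartic growth}.
\end{align*}
Clearly $\delta\leq\delta_{4}$. The weak double-min duality is the assertion that $d=\mu$.

When working with a given min-pair we translate it to the origin and take the critical value to be $0$. For a function $F$ of class $C^{4}$ near $0$, $F_{j}$ denotes the homogeneous term of degree $j$ in its Taylor expansion at $0$. The count of eigenvalues in the next result also follows from \cite[Sect.~5]{Z}.

\begin{proposition}
\label{p-hess}At a min-pair, let $\Lambda:=\xi'(0)$, $\Theta:=\eta'(0)$, $K:=\ker\nabla^{2}G(0)$ and $k:=\dim K$.

\emph{(i)} $G(v)\geq\Xi(\Lambda v,v)$ for small $v$, and $G_{j}(v)=\Xi_{j}(\Lambda v,v)$ for $j\in\{2,3\}$.

\emph{(ii)} $\Lambda$ maps $K$ bijectively onto $\ker\nabla^{2}g(0)$, and $\Theta\Lambda u=u$ for $u\in K$. Moreover, $G_{3}(u)=g_{3}(\Lambda u)=0$ for $u\in K$.

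\emph{(iii)} $\nabla^{2}G(0)$ has $\mu-k$ positive and $\nu-\mu$ negative eigenvalues. Consequently, $\mu-k\leq d\leq\mu$.
\end{proposition}

Proof. (i) The inequality is given by (\ref{r-max}). Because $\xi(v)-\Lambda v=O(\|v\|^{2})$ and $\nabla_{\xi}\Xi(\xi(v),v)=0$, its two sides differ by $O(\|v\|^{4})$. In the same way, $g_{j}(\omega)=\Xi_{j}(\omega,\Theta\omega)$ for $j\in\{2,3\}$.

(ii), (iii) The diagonal blocks $A(\overline{\sigma})$ and $-\nabla^{2}V^{\ast}(\overline{\sigma})$ of $\nabla^{2}\Xi(0)$ are negative definite. Differentiating the equations $\nabla_{\xi}\Xi(\xi(\eta),\eta)=0$ and $\nabla_{\eta}\Xi(\xi,\eta(\xi))=0$, we get
\[
\Xi_{2}(\omega+\Lambda v,v)=\Xi_{2}(\omega,0)+G_{2}(v),\qquad\Xi_{2}(\omega,v+\Theta\omega)=g_{2}(\omega)+\Xi_{2}(0,v).
\]
Hence $g_{2}$, $\Xi_{2}$ and $G_{2}$ have the same positive index, and
\[
\ker\nabla^{2}\Xi(0)=\{(\Lambda u,u)\mid u\in K\}=\{(\omega,\Theta\omega)\mid\omega\in\ker\nabla^{2}g(0)\}.
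\]
Since $0$ is a local minimizer of $g$, we have $g_{2}\geq0$, and $g_{3}$ vanishes on $\ker\nabla^{2}g(0)$. This gives (ii) and the count of eigenvalues. The estimates for $d$ are the usual second order conditions. \hfill$\square$

\bigskip

We call $k$ the \emph{nullity} of the min-pair; the case $k=0$ is that of Gao and Wu. For $k>0$ we use the expansion behind the classical fourth order test (see, e.g., \cite[Sect.~6]{GHT}). Let $F(0)=0$, $\nabla F(0)=0$, $u\in\ker\nabla^{2}F(0)$ and $F_{3}(u)=0$. By Taylor's formula, as $(t,v)\to0$,
\begin{equation}
F(tu+v)=\Phi_{F,u}(t^{2},v)+o(t^{4}+\|v\|^{2}),\label{r-phi}
\end{equation}
where $\Phi_{F,u}(\theta,v):=\theta^{2}F_{4}(u)+\theta\ip{\nabla F_{3}(u)}{v}+F_{2}(v)$ is a quadratic form in $(\theta,v)$.

For $y\in\operatorname{int}(\operatorname{dom}V)$, let $V_{3}$ and $V_{4}$ be the Taylor terms of $V(y+\cdot)$, and consider the quartic form
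\begin{equation}
\rho_{y}(h):=V_{4}(h)-\tfrac{5}{18}\ip{\nabla V_{3}(h)}{[\nabla^{2}V(y)]^{-1}\nabla V_{3}(h)}\quad(h\in\R^{m}).\label{r-rho}
\end{equation}
We denote by $r(V)$ the greatest dimension of a linear subspace $E\subset\R^{m}$ such that, for some $y$, $\rho_{y}<0$ on $E\setminus\{0\}$. For $m=1$, $\rho_{y}$ has the sign of $3V''V^{(4)}-5(V''')^{2}$, that is, the sign of the affine curvature of the graph of $V$ (see \cite{B}).

Finally, take $\overline{y}\in\operatorname{int}(\operatorname{dom}V)$, $\overline{\sigma}:=\nabla V(\overline{y})$ and a non-singular matrix $T$, and set $\widetilde{V}(y):=V(\overline{y}+Ty)-V(\overline{y})-\ip{\overline{\sigma}}{Ty}$. The formulas
\[
q=\overline{y}+T\widetilde{q},\qquad q_{0}=\widetilde{q}_{0}-V(\overline{y})-\ip{\overline{\sigma}}{T\widetilde{q}}
\]
match the data for $V$ with those for $\widetilde{V}$, and $\Xi(x,\sigma)=\widetilde{\Xi}(x,T^{T}(\sigma-\overline{\sigma}))$. So $\delta$ and $\delta_{4}$ are the same for $V$ and $\widetilde{V}$; moreover, $\widetilde{\rho}_{0}=\rho_{\overline{y}}\circ T$. If the columns of $T$ are orthonormal with respect to $\nabla^{2}V(\overline{y})$, then $\widetilde{V}$ is \emph{normalized}: its value and gradient at $0$ vanish, and its Hessian at $0$ is $I$. For a normalized $V$ we have
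\begin{align}
V(y)&=\tfrac12\|y\|^{2}+V_{3}(y)+V_{4}(y)+o(\|y\|^{4}),\label{r-V}\\
V^{\ast}(\sigma)&=\tfrac12\|\sigma\|^{2}-V_{3}(\sigma)-V_{4}(\sigma)+\tfrac12\|\nabla V_{3}(\sigma)\|^{2}+o(\|\sigma\|^{4}).\label{r-Vs}
\end{align}
To get (\ref{r-Vs}), substitute $y:=\nabla V^{\ast}(\sigma)=\sigma-\nabla V_{3}(\sigma)+O(\|\sigma\|^{3})$ in $\ip{y}{\sigma}-V(y)$ and use $\ip{y}{\sigma}-\tfrac12\|y\|^{2}=\tfrac12\|\sigma\|^{2}-\tfrac12\|y-\sigma\|^{2}$.

\section{The case of a partially quadratic $V$}

In this section $0\leq\ell\leq m$ and
\begin{equation}
V(y)=W(y_{1},...,y_{\ell})+\tfrac12\sum\nolimits_{i=\ell+1}^{m}\beta_{i}y_{i}^{2},\qquad W\in\Gamma_{sc}^{4}(\R^{\ell}),\quad\beta_{i}>0,\label{r-VW}
\end{equation}
the term $W$ being absent for $\ell=0$. The estimate $d\geq\mu-k$ gets worse as the nullity grows. For these functions a second estimate gets better.

\begin{proposition}
\label{p-low}Let $V$ be given by (\ref{r-VW}), and consider a min-pair of nullity $k$.

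\emph{(i)} One has $d\geq\max\{\mu-k,k-\ell\}$.

\emph{(ii)} If the min-pair has quartic growth and $k>\ell$, then $d\geq\mu-k+1$.

\emph{(iii)} If $s:=\mu-\ell\geq1$, then $\delta(V,n)\geq\lceil s/2\rceil$ and $\delta_{4}(V,n)\geq\lfloor s/2\rfloor+1$.
\end{proposition}

Proof. (i) The function $\Xi$ is the sum of a polynomial of degree at most three and a $C^{4}$ function of $(\sigma_{1},...,\sigma_{\ell})$. Let $\pi v\in\R^{\ell}$ consist of these $\ell$ coordinates of $(\Lambda v,v)$; the map $\pi$ is linear. By Proposition \ref{p-hess} (i), there is $C>0$ such that
\begin{equation}
G(v)\geq G_{2}(v)+G_{3}(v)-C\|\pi v\|^{4}\quad\text{for small }v.\label{r-cub}
\end{equation}
By Proposition \ref{p-hess} (ii), the right-hand side vanishes on $K':=K\cap\ker\pi$. Hence $K'$ is minimizing, and $\dim K'\geq k-\ell$.

(ii) Set $p:=\mu-k$, and take $u\in K'\setminus\{0\}$ and $\omega_{0}:=\Lambda u\neq0$. Let $Z\subset\R^{\mu}$ be a subspace of dimension $p$ on which $g_{2}$ is positive definite. By (\ref{r-phi}) and quartic growth,
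\[
\Phi_{g,\omega_{0}}(1,\omega)=\lim_{t\to0}t^{-4}g(t\omega_{0}+t^{2}\omega)\geq c\|\omega_{0}\|^{4}>0\quad\forall\omega\in Z.
\]
As $\Phi_{g,\omega_{0}}(0,\cdot)=g_{2}$, the form $\Phi_{g,\omega_{0}}$ is positive definite on $\R\times Z$.

From (\ref{r-max}) we have $G(\eta(\xi))\geq g(\xi)$. Moreover, $\eta(t\omega_{0}+t^{2}\omega)=tu+t^{2}(\Theta\omega+v_{0})+o(t^{2})$, where $v_{0}:=\tfrac12\eta''(0)(\omega_{0},\omega_{0})$. Using again (\ref{r-phi}), we obtain
\[
\Phi_{G,u}(\theta,\Theta\omega+\theta v_{0})\geq\Phi_{g,\omega_{0}}(\theta,\omega)\quad\forall\omega\in Z
\]
for $\theta=1$, and then for all $\theta\in\R$ by homogeneity and continuity. Thus the positive index of $\Phi:=\Phi_{G,u}$ on $\R\times\R^{\nu}$ is at least $p+1$. Note also that $G_{4}(u)\geq0$, because $K'$ is minimizing.

Assume first that $\Phi(1,0)=G_{4}(u)>0$. By Sylvester's law of inertia, $(1,0)$ lies in a subspace of dimension $p+1$ on which $\Phi$ is positive definite. This subspace has the form $\R\times M_{1}$ with $\dim M_{1}=p$. Since $G_{2}(u)=0$, we have $u\notin M_{1}$. By (\ref{r-phi}), $\R u\oplus M_{1}$ is minimizing.

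Assume now that $G_{4}(u)=0$, and let $H:=\{\nabla G_{3}(u)\}^{\perp}$. The subspace $\R\times H$ has codimension at most one, and on it $\Phi(\theta,v)=G_{2}(v)$. So $G_{2}$ is positive definite on some subspace $M_{1}\subset H$ of dimension $p$, and again $u\notin M_{1}$. For small $t$ and small $v\in M_{1}$, (\ref{r-cub}) and $\pi u=0$ yield
\[
G(tu+v)\geq G_{2}(v)+O(|t|\,\|v\|^{2}+\|v\|^{3})\geq0.
\]
Hence $\R u\oplus M_{1}$ is minimizing in this case, too.

(iii) Adding the two estimates in (i) we get $2d\geq s$. Assume quartic growth. If $k>\ell$, then (i) and (ii) give $2d\geq s+1$, while for $k\leq\ell$ we have $d\geq\mu-k\geq s$. In both cases $d\geq\lfloor s/2\rfloor+1$. \hfill$\square$

\bigskip

When $V$ has no quadratic part, there may be no minimizing subspace except $\{0\}$.

\begin{example}
\label{ex-1}Let $m:=1$, $n:=2$, $V(y):=\ln(1+e^{y})$, and
\[
q(x):=2x_{1}x_{2},\qquad q_{0}(x):=-x_{1}x_{2}-\tfrac12x_{1}^{2}-\tfrac12(x_{2}-1)^{2}.
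\]
Then $V^{\ast}(\sigma)=\sigma\ln\sigma+(1-\sigma)\ln(1-\sigma)$ on $S^{-}=(0,1)$, and $\overline{x}:=(0,1)$, $\overline{\sigma}:=\tfrac12$ form a critical point of $\Xi$. With $t:=2\sigma-1$ one finds
\[
D(\sigma)=\frac{t^{2}}{2(1-t^{2})}-V^{\ast}(\sigma)=\ln2+\sum_{j\geq2}\Big(\frac12-\frac{1}{2j(2j-1)}\Big)t^{2j}.
\]
So $D$ is strictly convex on $S^{-}$, and $\overline{\sigma}$ is its global minimizer there. On the other hand,
\[
f(x)=\ln2+\ln\cosh(x_{1}x_{2})-\tfrac12x_{1}^{2}-\tfrac12(x_{2}-1)^{2}.
\]
We have $\nabla^{2}f(\overline{x})=\operatorname{diag}(0,-1)$, and $\ln\cosh x_{1}<\tfrac12x_{1}^{2}$ for $x_{1}\neq0$. Hence $\overline{x}$ is a strict local maximizer of $f$ on every line through $\overline{x}$.
\end{example}

We now turn to examples for arbitrary $V$, $m$ and $n$. They rest on a property of the squares of the coordinates, proved in the next section.

\section{An auxiliary result}

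For integers $k\geq1$ and $p\geq0$ set $j:=\min\{k,p\}$ and
\begin{equation}
a:\R^{k}\to\R^{p},\quad a(u):=(u_{1}^{2},...,u_{j}^{2},0,...,0),\qquad U:=\{u\in\R^{k}\mid u_{1}=...=u_{j}=0\}.\label{r-a}
\end{equation}

\begin{proposition}
\label{p-aux}Let $E\subset U$ be a linear subspace of dimension $r\geq0$, and let $\kappa$ be a quartic form on $\R^{k}$ which is negative on $E\setminus\{0\}$. Then there exists $\varepsilon>0$ with the following property. If the linear subspaces $M_{0}\subset\R^{k}$ and $M_{1}\subset\R^{p}$ satisfy

\emph{(a)} $\kappa\geq0$ on $M_{0}$,

\emph{(b)} $|\ip{w}{a(u)-a(u')}|\leq\varepsilon\|w\|$ for all $w\in M_{1}$ and all unit vectors $u,u'\in M_{0}$,

\noindent then $\dim M_{0}+\dim M_{1}\leq\max\{p+1,k-r\}$.
\end{proposition}

Proof. Suppose that there are counterexamples for a sequence of values of $\varepsilon$ tending to $0$. Passing to a subsequence, we may assume that their dimensions are constant and that chosen orthonormal bases converge. The limit subspaces form a counterexample for $\varepsilon=0$. So it is sufficient to prove the inequality for $\varepsilon=0$, and we may assume that $M_{0}\neq\{0\}$.

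Set $i:=\dim(M_{0}\cap U)$. Among the coordinates $u_{1},...,u_{j}$ there are $\dim M_{0}-i$ which are linearly independent on $M_{0}$. Their squares are linearly independent on $M_{0}$, too. Hence the linear span $Y$ of $a(M_{0})$ has dimension at least $\dim M_{0}-i$. By (b) there is a linear functional $\chi$ on $M_{1}$ such that $\ip{w}{a(u)}=\chi(w)\|u\|^{2}$ for all $w\in M_{1}$ and $u\in M_{0}$. Then $\ker\chi\subset Y^{\perp}$, whence
\[
\dim M_{0}+\dim(\ker\chi)\leq p+i.
\]
For $i=0$ this gives $\dim M_{0}+\dim M_{1}\leq p+1$.

Let $i\geq1$. Then $U\neq\{0\}$, so that $j=p$, and $\chi=0$ because $a$ vanishes on $M_{0}\cap U$. By (a) we have $M_{0}\cap E=\{0\}$, and so $i\leq\dim U-r=k-p-r$. Therefore $\dim M_{0}+\dim M_{1}\leq k-r$. \hfill$\square$

\section{The case of an arbitrary $V\in\Gamma_{sc}^{4}$}

The construction below has two parameters. The first one couples the null directions of $\nabla^{2}G$ with its positive directions, so that a minimizing subspace cannot contain many of both. The second one uses a single negative direction to turn the critical point of $g$ into a minimizer. Its contribution to $G$ is radial in the null directions, and so it cancels in condition (b) above.

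\begin{proposition}
\label{p-con}Let $V\in\Gamma_{sc}^{4}(\R^{m})$ and $n\neq m$. Let $k\geq1$, $p\geq0$ and $r\geq0$ be integers with
\[
k+p=\mu,\qquad r\leq r(V),\qquad r\leq k-\min\{k,p\}.
\]
Then there exist data having a min-pair of nullity $k$, with quartic growth, for which
\[
d\leq\max\{p+1,k-r\}.
\]
If $r=k=\mu$, then $\overline{\eta}$ is a strict local maximizer of $G$ on every line through $\overline{\eta}$, and so $d=0$. For $m<n$ one may take $b_{1}=...=b_{m}=0$.
\end{proposition}

Proof. We write the elements of $\R^{\mu}$ as $(u,w)\in\R^{k}\times\R^{p}$, and those of $\R^{\nu}$ as $(u,w,z)\in\R^{k}\times\R^{p}\times\R^{\nu-\mu}$. Let $e_{1}$ be the first unit vector of $\R^{\nu-\mu}$, and let $\widehat{u}\in\R^{m}$ be $u$ completed with zeros. Take $j$, $a$, $U$ as in (\ref{r-a}), and let $E\subset U$ be spanned by the last $r$ unit vectors of $\R^{k}$. Choosing suitably $\overline{y}$ and $T$ in Section 2, we may assume that $V$ is normalized and that $\rho_{0}(\widehat{u})<0$ for $u\in E\setminus\{0\}$.

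Consider the quadratic map $P(u):=-\tfrac13\nabla V_{3}(\widehat{u})\in\R^{m}$. By Euler's identity and (\ref{r-rho}),
\begin{equation}
\ip{\widehat{u}}{P(u)}+V_{3}(\widehat{u})=0,\qquad\rho_{0}(\widehat{u})=V_{4}(\widehat{u})-\tfrac52\|P(u)\|^{2}.\label{r-P}
\end{equation}
Put $w\ast u:=(w_{1}u_{1},...,w_{j}u_{j},0,...,0)\in\R^{k}$, so that $\ip{u}{w\ast u}=\ip{w}{a(u)}$. For $\alpha,\gamma>0$ define $q_{0}(x):=-\tfrac12\|x\|^{2}$ and
\begin{align}
q(u,w,z)&:=(1+\gamma z_{1})(u,2w)+(\alpha\,w\ast u,0)+P(u)&&\text{if }m<n,\label{r-q1}\\
q(u,w)&:=\big(u,\ 2w+\alpha\,a(u),\ \gamma\|(u,w)\|^{2}e_{1}\big)+P(u)&&\text{if }m>n.\label{r-q2}
\end{align}
In both cases $(0,0)$ is a critical point of $\Xi$, and $A(0)=-I$. The map (\ref{r-q1}) is homogeneous of degree two in $(u,w,z_{1}+1/\gamma)$. So a translation of $x$ removes its linear terms, as required in the last assertion.

\medskip

\emph{Step 1: the expansion of $G$.} We claim that
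\begin{align}
G(u,w,z)={}&\tfrac32\|w\|^{2}-\tfrac12\|z\|^{2}+\alpha\ip{w}{a(u)}+\gamma z_{1}\|u\|^{2}+\ip{R(u)}{(w,z)}+\kappa(u)\nonumber\\
&+o(\|u\|^{4}+\|w\|^{2}+\|z\|^{2}),\label{r-G}
\end{align}
where the homogeneous quadratic map $R$ and the quartic form $\kappa$ do not depend on $\alpha$ and $\gamma$, and $\kappa(u)\leq\rho_{0}(\widehat{u})$. We give $u$ the weight $1$ and $w,z$ the weight $2$. Monomials of weight at least $5$ go into the remainder, and $\simeq$ denotes equality up to such a remainder. We write $P$ for $P(u)$.

Let $m<n$. Then $q=\widehat{u}+h+h'$, where $h:=(0,2w)+P$ has weight $2$, and the terms of $h':=(\gamma z_{1}u+\alpha\,w\ast u,\,2\gamma z_{1}w)$ have weight at least $3$. From (\ref{r-V}) and (\ref{r-P}),
\[
V(q)\simeq\tfrac12\|u\|^{2}+\ip{\widehat{u}}{h'}+\tfrac12\|h\|^{2}-3\ip{P}{h}+V_{4}(\widehat{u}).
\]
Here $\ip{\widehat{u}}{h'}=\gamma z_{1}\|u\|^{2}+\alpha\ip{w}{a(u)}$ and
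\[
\tfrac12\|h\|^{2}-3\ip{P}{h}=2\|w\|^{2}-4\ip{P}{(0,w)}-\tfrac52\|P\|^{2}.
\]
Adding $q_{0}$, we get (\ref{r-G}) with $\kappa(u)=\rho_{0}(\widehat{u})$.

Let $m>n$ and $\sigma=(u,w,z)$. Denote by $Q$ the homogeneous quadratic part of $q$, and write $\ip{\sigma}{Q(x)}=\tfrac12\ip{x}{Q_{\sigma}x}$ with $Q_{\sigma}$ symmetric. With $x^{\circ}:=(u,2w)$ we have
\[
D(\sigma)+V^{\ast}(\sigma)=\tfrac12\ip{x^{\circ}}{(I-Q_{\sigma})^{-1}x^{\circ}}=\tfrac12\|x^{\circ}\|^{2}+\ip{\sigma}{Q(x^{\circ})}+\tfrac12\|Q_{\sigma}x^{\circ}\|^{2}+O(\|\sigma\|^{5}).
\]
The part of weight $2$ of $Q_{\sigma}x^{\circ}$ is the gradient at $(u,0)$ of the function $(u',w')\mapsto\ip{\widehat{u}}{P(u')}$. Because $\nabla^{2}V_{3}(\widehat{u})\widehat{u}=2\nabla V_{3}(\widehat{u})$, this gradient is $(2P^{0},0)$, where $P^{0}$ consists of the first $k$ components of $P$. Using also (\ref{r-Vs}), we obtain
\begin{align*}
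D(\sigma)+V^{\ast}(\sigma)&\simeq\tfrac12\|u\|^{2}+2\|w\|^{2}+\ip{\sigma}{P}+\alpha\ip{w}{a(u)}+\gamma z_{1}\|u\|^{2}+2\|P^{0}\|^{2},\\
-V^{\ast}(\sigma)&\simeq-\tfrac12\|\sigma\|^{2}+V_{3}(\widehat{u})-3\ip{P}{(0,w,z)}+V_{4}(\widehat{u})-\tfrac92\|P\|^{2}.
\end{align*}
In view of (\ref{r-P}), the sum of these relations is (\ref{r-G}) with
\[
\kappa(u)=V_{4}(\widehat{u})-\tfrac92\|P\|^{2}+2\|P^{0}\|^{2}\leq\rho_{0}(\widehat{u}).
\]

The claim is proved. It shows that $\dim\ker\nabla^{2}G(0)=k$ and that $\kappa<0$ on $E\setminus\{0\}$. If $r=k=\mu$, the variable $w$ is absent and $E=\R^{k}$, so the assertion about lines follows from (\ref{r-G}).

\medskip

\emph{Step 2: the choice of $\alpha$.} Let $M\subset\R^{\nu}$ be a linear subspace on which $G\geq0$ near $0$. Then $G_{2}\geq0$ on $M$, that is, $\|z\|^{2}\leq3\|w\|^{2}$ there. Set $M_{0}:=\{u\mid(u,0,0)\in M\}$, and let $M_{1}$ be the image of $M$ under $(u,w,z)\mapsto w$. On $M$, $w=0$ implies $z=0$; hence $\dim M=\dim M_{0}+\dim M_{1}$.

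Take a unit vector $u\in M_{0}$, an element $(u'',w,z)\in M$ and $\theta\in\R$. Evaluate (\ref{r-G}) at $t(u,0,0)+t^{2}\theta(u'',w,z)$, divide by $t^{4}$, and let $t\to0$. We get
\[
\kappa(u)+\theta\big[\alpha\ip{w}{a(u)}+\gamma z_{1}+\ip{R(u)}{(w,z)}\big]+\theta^{2}\big(\tfrac32\|w\|^{2}-\tfrac12\|z\|^{2}\big)\geq0.
\]
Since $\theta$ is arbitrary, $\kappa(u)\geq0$ and the square of the bracket is at most $6\kappa(u)\|w\|^{2}$. As $\|(w,z)\|\leq2\|w\|$, it follows that
\[
|\alpha\ip{w}{a(u)}+\gamma z_{1}|\leq C_{1}\|w\|,
\]
where $C_{1}>0$ depends only on $\kappa$ and $R$. Apply this to two unit vectors $u,u'\in M_{0}$ and to the same element of $M$. The term $\gamma z_{1}$ cancels, and
\[
|\ip{w}{a(u)-a(u')}|\leq2C_{1}\alpha^{-1}\|w\|\quad\forall w\in M_{1}.
\]
Fix $\alpha:=2C_{1}/\varepsilon$, with $\varepsilon$ given by Proposition \ref{p-aux} for $E$ and $\kappa$. Then $\dim M\leq\max\{p+1,k-r\}$, for any value of $\gamma$.

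\medskip

\emph{Step 3: the choice of $\gamma$.} We show that there is $C_{2}>0$, independent of $\gamma$, such that
\begin{equation}
g(\xi)\geq\tfrac32\|w\|^{2}-C_{2}\|w\|\,\|\xi\|^{2}+\big(\tfrac12\gamma^{2}-C_{2}\gamma-C_{2}\big)\|\xi\|^{4}+o(\|\xi\|^{4})\label{r-g}
\end{equation}
as $\xi=(u,w)\to0$. Observe that a cubic form in $\xi$ which vanishes for $w=0$ is $O(\|w\|\,\|\xi\|^{2})$.

Let $m<n$. We use $D(\sigma)\geq\Xi(x,\sigma)$ for $\sigma:=\xi$ and $x:=(u,2w,te_{1})$. By (\ref{r-Vs}),
\[
g(\xi)\geq\tfrac32\|w\|^{2}+\big[2\alpha\ip{w}{a(u)}+\ip{\xi}{P}+V_{3}(\xi)\big]+\gamma t(\|u\|^{2}+4\|w\|^{2})-\tfrac12t^{2}+O(\|\xi\|^{4}),
\]
the last term depending only on $V$. By (\ref{r-P}), the cubic form in brackets vanishes for $w=0$. Taking $t:=\gamma\|\xi\|^{2}$ we get (\ref{r-g}).

Let $m>n$. Denote by $q^{\circ}$ and $f^{\circ}$ the functions obtained for $\gamma=0$, and set $e:=(0,0,e_{1})$. The quadratic term of $f^{\circ}$ is $\tfrac32\|w\|^{2}$, and its cubic term vanishes for $w=0$ by (\ref{r-P}). Since $q=q^{\circ}+\gamma\|\xi\|^{2}e$, we have
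\[
f(\xi)=f^{\circ}(\xi)+\gamma\|\xi\|^{2}\ip{\nabla V(q^{\circ}(\xi))}{e}+\tfrac12\gamma^{2}\|\xi\|^{4}+o(\|\xi\|^{4}).
\]
The linear part of $q^{\circ}$ is orthogonal to $e$, and so $\ip{\nabla V(q^{\circ}(\xi))}{e}=O(\|\xi\|^{2})$. Hence (\ref{r-g}) holds in this case, too.

The sum of the first two terms on the right-hand side of (\ref{r-g}) is at least $-\tfrac16C_{2}^{2}\|\xi\|^{4}$. So, for $\gamma$ sufficiently large, $(0,0)$ is a min-pair with quartic growth. \hfill$\square$

\begin{theorem}
\label{t-main}Let $V\in\Gamma_{sc}^{4}(\R^{m})$, $n\neq m$ and $s:=\min\{m,n\}-r(V)$. If $s\leq0$, then $\delta(V,n)=\delta_{4}(V,n)=0$. If $s\geq1$, then
\[
\delta(V,n)\leq\delta_{4}(V,n)\leq\lfloor s/2\rfloor+1.
\]
\end{theorem}

Proof. For $s\leq0$ apply Proposition \ref{p-con} with $r=k=\mu$ and $p=0$. For $s\geq1$ apply it with $r:=r(V)$, $p:=\lfloor s/2\rfloor$ and $k:=r+\lceil s/2\rceil$. \hfill$\square$

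\bigskip

The next result concerns the functions
\begin{equation}
\sum\nolimits_{i=1}^{\ell}e^{y_{i}},\qquad-\sum\nolimits_{i=1}^{\ell}\ln y_{i},\qquad\frac1\beta\ln\Big(1+\sum\nolimits_{i=1}^{\ell}e^{\beta y_{i}}\Big)\quad(\beta>0),\label{r-W}
\end{equation}
which are used in \cite{MG}, \cite[Sect.~5]{GW17} and \cite{CG}, respectively.

\begin{corollary}
\label{c-exact}Let $V$ be given by (\ref{r-VW}), where either $\ell=0$ or $W$ is one of the functions (\ref{r-W}). Let $n\neq m$ and $s:=\mu-\ell$. If $s\leq0$, then $\delta(V,n)=\delta_{4}(V,n)=0$. If $s\geq1$, then
\[
\lceil s/2\rceil\leq\delta(V,n)\leq\delta_{4}(V,n)=\lfloor s/2\rfloor+1;
\]
in particular, $\delta(V,n)=(s+1)/2$ for odd $s\geq1$. Moreover, for $\ell=0$ and $k\in\overline{1,\mu}$, the least value of $d$ over the min-pairs of nullity $k$ with quartic growth is $\max\{k,\mu-k+1\}$.
\end{corollary}

Proof. The last assertion follows from Proposition \ref{p-low} and from Proposition \ref{p-con} with $r=0$. For the others, by Theorem \ref{t-main} and Proposition \ref{p-low} (iii), it is sufficient to check that $r(V)\geq\ell$. The quadratic part of $V$ does not contribute to (\ref{r-rho}), so we need a point at which the form $\rho$ of $W$ is negative definite. For the first function at $0$, and for the second one at $(1,...,1)$, one finds $\rho(h)=-\tfrac1{36}\sum h_{i}^{4}$.

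For the third function we work at $0$, and we may take $\beta=1$, because the general form is obtained by multiplying with $\beta^{3}$. Consider the random variable taking the values $0,h_{1},...,h_{\ell}$ on $\ell+1$ equally likely points. Let $X$ be this variable minus its mean, and let $m_{i}$ be the mean of $X^{i}$. The Taylor terms of $W$ are given by the cumulants:
\[
W_{2}(h)=\tfrac12m_{2},\qquad W_{3}(h)=\tfrac16m_{3},\qquad W_{4}(h)=\tfrac1{24}(m_{4}-3m_{2}^{2}).
\]
So $h\mapsto X$ is an isometry from $\R^{\ell}$, with the scalar product given by $\nabla^{2}W(0)$, onto the space of centered random variables. In this space the gradient of $W_{3}$ is $\tfrac12(X^{2}-m_{2})$. Therefore, for $h\neq0$,
\[
\rho(h)=\tfrac1{24}(m_{4}-3m_{2}^{2})-\tfrac5{72}(m_{4}-m_{2}^{2})=-\tfrac1{36}(m_{4}+2m_{2}^{2})<0.
\]
The proof is complete. \hfill$\square$

\bigskip

For quadratic $V$ and $\mu=2$, Corollary \ref{c-exact} shows that the weak double-min duality holds under quartic growth. It fails for flatter minima, as we show using two ellipses with four-point contact.

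\begin{proposition}
\label{p-two}Let $V:=\tfrac12\|\cdot\|^{2}$, $n\neq m$ and $\mu=2$. Then $\delta(V,n)=1$, and this value is attained at a strict local minimizer of $g$.
\end{proposition}

Proof. By Proposition \ref{p-low} we have $\delta\geq1$. For $(u,w)\in\R^{2}$ set
\[
\varphi_{0}:=-\tfrac12(u^{2}+9w^{2}),\quad\varphi_{1}:=u-uw,\quad\varphi_{2}:=5w+u^{2}+2w^{2},\quad\psi:=4w+u^{2}+\tfrac52w^{2}.
\]
Expanding, one checks that
\begin{equation}
\varphi_{0}+\tfrac12\varphi_{1}^{2}+\tfrac12\varphi_{2}^{2}=\tfrac12\psi^{2}-\tfrac98w^{4},\qquad\varphi_{2}=\psi+w-\tfrac12w^{2}.\label{r-ell}
\end{equation}
Let $\mathcal{E}$ be the ellipse $\psi=0$ with the origin removed. It accumulates at the origin, and $w\neq0$ on it. In both cases below $(0,0)$ is a critical point of $\Xi$ with $A(0)\prec0$.

Let $m=2<n$. For $x=(u,w,z)$ take $q_{0}:=\varphi_{0}-\tfrac12\|z\|^{2}$ and $q:=(\varphi_{1},\varphi_{2}+3z_{1}w)$. The map $(u,w)\mapsto\sigma:=(\varphi_{1},\varphi_{2})$ is a local diffeomorphism at $0$. By (\ref{r-ell}) we have $\varphi_{2}^{2}\geq\tfrac12(w-\tfrac12w^{2})^{2}-\psi^{2}$, and so
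\begin{align*}
2D(\sigma)&\geq2\max_{z}\Xi((u,w,z),\sigma)=\psi^{2}-\tfrac94w^{4}+9w^{2}\varphi_{2}^{2}\\
&\geq(1-9w^{2})\psi^{2}+\big[\tfrac92(1-\tfrac12w)^{2}-\tfrac94\big]w^{4}>0
\end{align*}
for small $(u,w)\neq0$. Thus $0$ is a strict local minimizer of $D$. The quadratic term of $f$ is $8w^{2}-\tfrac12\|z\|^{2}$. Hence a minimizing plane must have the equation $z=w\tau$ for some $\tau\in\R^{n-2}$. On this plane, for $(u,w)\in\mathcal{E}$, we have $f=-\tfrac98w^{4}$ if $\tau=0$, and $f=-\tfrac12\|\tau\|^{2}w^{2}+O(|w|^{3})$ otherwise. So no plane is minimizing.

Let $n=2<m$. Take $q_{0}:=\varphi_{0}$ and $q:=(\varphi_{1},\varphi_{2},3w^{2}e_{1})$. Then $f=\tfrac12\psi^{2}+\tfrac{27}{8}w^{4}$ has a strict minimum at $0$. For $\sigma=(\sigma_{1},\sigma_{2},z)$ we have $x(\sigma)=(\sigma_{1},\tfrac59\sigma_{2})+O(\|\sigma\|^{2})$, and the quadratic term of $D$ is $\tfrac89\sigma_{2}^{2}-\tfrac12\|z\|^{2}$. Hence a minimizing plane must have the equation $z=\sigma_{2}\tau$. The restriction of $x(\cdot)$ to this plane is a local diffeomorphism at $0$. So the plane contains arbitrarily small $\sigma$ with $x(\sigma)=(u,w)\in\mathcal{E}$, and for these
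\begin{align*}
D(\sigma)&=\varphi_{0}+\sigma_{1}\varphi_{1}+\sigma_{2}(\varphi_{2}+3\tau_{1}w^{2})-\tfrac12\sigma_{1}^{2}-\tfrac12(1+\|\tau\|^{2})\sigma_{2}^{2}\\
&\leq\varphi_{0}+\tfrac12\varphi_{1}^{2}+\frac{(\varphi_{2}+3\tau_{1}w^{2})^{2}}{2(1+\|\tau\|^{2})}.
\end{align*}
By (\ref{r-ell}), the last expression equals $-\tfrac98w^{4}$ if $\tau=0$, and $-\frac{\|\tau\|^{2}}{2(1+\|\tau\|^{2})}w^{2}+O(|w|^{3})$ otherwise. Again no plane is minimizing. \hfill$\square$

\begin{corollary}
\label{c-class}Let $V:\R^{m}\to\R$ be of class $C^{4}$ with $\nabla^{2}V\succ0$ on $\R^{m}$, and let $n\neq m$. The weak double-min duality holds for all data and all min-pairs, that is, $\delta(V,n)=\mu$, if and only if $V$ is quadratic and $\mu=1$.
\end{corollary}

Proof. Let $V$ be quadratic; normalizing, we may take $V=\tfrac12\|\cdot\|^{2}$. Corollary \ref{c-exact} gives $\delta=1$ for $\mu=1$, and $\delta\leq\lfloor\mu/2\rfloor+1<\mu$ for $\mu\geq3$. The case $\mu=2$ is Proposition \ref{p-two}.

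If $r(V)\geq1$, then Theorem \ref{t-main} gives $\delta=0$ for $\mu=1$, and $\delta\leq\lceil\mu/2\rceil<\mu$ for $\mu\geq2$. It remains to show that $V$ is quadratic when $r(V)=0$, that is, when $\rho_{y}\geq0$ for every $y$. Fix $y$ and $h\neq0$, and set $\phi(t):=V(y+th)$. We apply in (\ref{r-rho}) the Cauchy--Schwarz inequality, together with $\ip{\nabla V_{3}(h)}{h}=3V_{3}(h)$. This yields, at every $t\in\R$,
\[
0\leq72\,\phi''\rho_{y+th}(h)\leq3\phi''\phi^{(4)}-5(\phi''')^{2}=-\tfrac92(\phi'')^{8/3}\big[(\phi'')^{-2/3}\big]''.
\]
Thus $(\phi'')^{-2/3}$ is positive and concave on $\R$, and so it is constant. Hence all the third derivatives of $V$ vanish. \hfill$\square$

\section{Relations with previous results}

That the unrestricted double-min duality fails for $m=1<n$ was shown by Voisei and Z\u{a}linescu \cite{VZ}. Their counterexamples show that $\overline{x}$ need not be a local minimizer on the whole space, which is compatible with the weak form studied here.

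The weak form is due to Gao and Wu, in \cite{GW12} for quadratic $V$ and in \cite{GW17} for more general $V$. Morales-Silva and Gao \cite{MG} treat sums of exponentials and squares. All three papers assume that $\nabla^{2}f(\overline{x})$ is non-singular, that is, $k=0$, so our results do not contradict theirs. They show that, for general quadratic data, this assumption is essential and not only a convenience of the proof.

Assertion 3(b) of \cite[Th.~4]{CG} states, without nondegeneracy, that $d=m$ when $m<n$. There $V$ is given by (\ref{r-VW}) with $W$ the third function in (\ref{r-W}), $b_{1}=...=b_{m}=0$, and $q(\R^{n})$ is assumed to be convex. Example \ref{ex-1} satisfies these hypotheses, so the assertion is false.\footnote{We understand neighborhoods in the usual sense. A footnote in \cite{CG} calls a neighborhood of $\overline{x}$ any set in which $\overline{x}$ is the only critical point. Read literally, this allows $\{\overline{x}\}$ and makes the assertion about subspaces void; see also the comments in \cite[Sect.~6]{Z}.} Proposition \ref{p-con} with $m=2<n$, $\ell=r=1$ and $k=2$ gives counterexamples in which both parts of $V$ are present; here $q(\R^{n})$ is convex because the joint range of two quadratic forms is convex \cite{Di}. Our examples with $m>n$ use linear terms in $q$. Concerning assertion 3(c) of the same theorem, they show only that it does not extend to general quadratic data.

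Z\u{a}linescu \cite[Sect.~6]{Z} objected to two steps in the proof of \cite[Th.~4]{CG}, one of them being the passage from the semidefiniteness of $\nabla^{2}D$ at $\overline{\sigma}$ to its semidefiniteness nearby. Adding the latter property as a hypothesis does not save assertion 3(b), since in Example \ref{ex-1} the function $D$ is convex on all of $S^{-}$. By \cite[Prop.~9~(iii)]{Z}, at a min-pair with $m<n$ the point $\overline{x}$ is not a local extremum of $f$, even in the degenerate case. Proposition \ref{p-low} and Theorem \ref{t-main} describe how much can be added to this conclusion in terms of subspaces. The open problem in \cite{Z} concerns the double-max duality and the case $m=n$, which are not considered here.

The difference between extrema along lines and along curves goes back to Peano's example in \cite{GP}. In Example \ref{ex-1}, the terms of lowest weight of $f(u,1+z)-\ln2$ are $-\tfrac12z^{2}+zu^{2}-\tfrac1{12}u^{4}$, a polynomial of Peano's type. The inequality $G(\eta(\xi))\geq g(\xi)$ is the exchange of two suprema familiar from Toland's duality \cite{T}. Note that $\Theta$ is injective at any min-pair, because $\Theta\omega=0$ with $\omega\neq0$ would give $g_{2}(\omega)=\Xi_{2}(\omega,0)<0$. So $\overline{\eta}$ is always a local minimizer of $G$ on the $\mu$-dimensional manifold parametrized by $\eta(\cdot)$. The loss of dimension comes only from asking this manifold to be flat.

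One case is left undecided for quadratic $V$.

\medskip

\textbf{Open problem.} Let $V$ be quadratic, $n\neq m$, and let $\mu\geq4$ be even. Is $\delta(V,n)$ equal to $\mu/2$ or to $\mu/2+1$? By Proposition \ref{p-low}, the smaller value can occur only at a min-pair of nullity $\mu/2$ without quartic growth.

\section{Conclusions}

-- For every $V\in\Gamma_{sc}^{4}(\R^{m})$ and every $n\neq m$, there are problems in which the weak double-min duality holds on no subspace of dimension greater than $\lfloor\mu/2\rfloor+1$. This happens even when $|m-n|=1$ and the minimum has quartic growth.

-- For quadratic $V$ the dimension $\lceil\mu/2\rceil$ is always reached, and $\lfloor\mu/2\rfloor+1$ is reached under quartic growth. For the three functions in (\ref{r-W}), without a quadratic part, no positive dimension can be guaranteed.

-- For real-valued $V\in\Gamma_{sc}^{4}$, the weak double-min duality holds without nondegeneracy exactly when $V$ is quadratic and $\min\{m,n\}=1$.

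-- Assertion 3(b) of the triality theorem in \cite{CG} fails already for $m=1$ and $n=2$.

\end{document}
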